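\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ol}{\overline}

\title{An order barrier for local mass scaling techniques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass scaling trades accuracy for a larger critical time step $\Delta t$. Existing theory estimates the effect of particular techniques, but does not say how much accuracy must be lost. We determine the order of this loss for all scalings assembled from positive semidefinite contributions on patches of a fixed number of elements. The setting is the wave equation or linear elasticity with constant coefficients, discretized by mass lumped Lagrange elements on arbitrary quasi-uniform meshes of size $h$. If $Ch^{p/(p+1)}\le\Delta t\le ch^{(p-1)/p}$ and the patches may be $p$ elements wide, the smallest attainable error in a fixed, sufficiently large number of lowest eigenvalues is of exact order $\Delta t^{2p}$. In particular, no such scaling is better than second order once $\Delta t\gg\sqrt h$. For momentum conserving scalings of the scalar problem, with linear simplicial elements on a clamped convex domain, we also find the best constant in that regime: it is the one of stiffness proportional scaling.
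\end{abstract}

\section{Introduction and background}
In explicit structural dynamics, the step size is dictated by the least accurate part of the discrete spectrum. If $K$ is the stiffness matrix and $M$ the lumped mass matrix, the central difference method requires
\[
\Delta t\le\Delta t_c=\frac{2}{\sqrt{\lambda_n(K,M)}},
\]
and $\Delta t_c$ is proportional to the mesh size $h$. \emph{Mass scaling} relaxes this condition by replacing $M$ with $\ol M=M+E$, where $E$ is positive semidefinite. The simplest selective choice is \emph{stiffness proportional} scaling, $E=\mu K$ \cite{MA,OSU,ANT}. It reaches any prescribed step, with a relative error of order $\Delta t^2$ in the low eigenvalues. \emph{Polynomial} scaling \cite{TB} raises the formal order by using powers of $M^{-1}K$. \emph{Global deflation} \cite{TB,GP} leaves the low eigenvalues exactly in place, but its scaling matrix is dense. Practical techniques are therefore \emph{local}. They add small matrices on elements or on patches of elements, as in the methods of Olovsson et al.\ \cite{OSU} and Hoffmann et al.\ \cite{Hof}, in elementwise deflation \cite{TB,GP}, and in the penalization of traction jumps by Stoter et al.\ \cite{SNHS}.

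The work closest to ours is that of Voet, Sande and Buffa \cite{VSB}, who analyzed many of these techniques in a common framework. They bound the ratio of unscaled to scaled frequencies from above, method by method and uniformly over the spectrum. They also warn that scaling may lower the convergence rate of the smallest eigenvalues, and they stress the harm done when high modes are moved into the low spectrum, which had been observed in \cite{GP}. On the positive side, the experiments in \cite{SNHS} retain optimal convergence while the step grows by a constant factor. Other studies treat restrictions caused by thin or trimmed elements \cite{CPP,BV,Hol}. To our knowledge, no lower bound on the error is known that applies to all local scalings.

This leads to the question studied here: \emph{for a given time step, how closely can a local scaling imitate global deflation?} We answer it for the wave equation and linear elasticity with constant coefficients, on quasi-uniform meshes that need not have any structure. The error is measured on a fixed, sufficiently large number of lowest eigenvalues, against the unscaled problem. The patches have diameter at most $bh$ with $b$ fixed, and $h$ is small.
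\begin{enumerate}
\item The best attainable order is a staircase function of the step. For $1\le p\le b$, the optimal error is of order $\Delta t^{2p}$ when $Ch^{p/(p+1)}\le\Delta t\le ch^{(p-1)/p}$ (Theorem~\ref{th:barrier} and Corollary~\ref{cor:stairs}). Polynomial scaling attains this order. The lower bound holds however the patch matrices are chosen.
\item For elements of degree $q<b$, the scaling error can be kept at the level $h^{2q}$ of the Galerkin error up to $\Delta t\simeq h^{q/(q+1)}$, and no further (Corollary~\ref{cor:rate}). For linear elements the limit is $\Delta t\simeq\sqrt h$.
\item For momentum conserving scalings of the scalar problem, we prove a nonasymptotic bound for each individual eigenvalue (Theorem~\ref{th:sharp}). With linear simplicial elements on a clamped convex domain, it shows that stiffness proportional scaling is optimal up to $O(h)$, among scalings that do not halve the fundamental frequency. The scaled central difference method then has, up to $O(h)$, at least the period elongation of the trapezoidal rule (Corollary~\ref{cor:trap}).
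\end{enumerate}
The last statement resembles Dahlquist's barrier for unconditionally stable multistep methods \cite{Dah}. That theorem concerns schemes which treat every mode by the same rational formula. Here $E$ may depend on the mesh and on the step in any way, and need not commute with $M^{-1}K$. The obstruction comes from its locality in space.

Section~\ref{se:main} fixes the setting, derives the upper bound and then proves the two lower bounds. Section~\ref{se:example} illustrates the first threshold on a bar, and Section~\ref{se:conclusion} lists what remains open.

\section{Mass scaling}\label{se:main}
\subsection{Preliminaries}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope, clamped on a nonempty union of faces and free elsewhere. We consider either the scalar form $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$ or the form of linear elasticity with a constant positive definite elasticity tensor. The density is one and the unknown has $s=1$ or $s=d$ components. The associated differential operator is $\cL$. Its eigenvalues are $0<\lambda_1^\infty\le\lambda_2^\infty\le\dots$, and $S_k^\infty$ is the span of its first $k$ eigenfunctions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm.

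The space $V_h$ consists of continuous Lagrange elements of fixed degree $q$ that satisfy the essential boundary condition. The meshes are conforming, shape-regular and quasi-uniform, are made of simplices, quadrilaterals or hexahedra, and have largest element diameter $h$. We denote the nodes by $x_i$ and the basis functions by $\varphi_i$, and identify $v\in V_h$ with its vector of nodal values $v_i$. The mass matrix $M$ is row-sum lumped, with nodal masses $m_i=\int_\Omega\varphi_i$, and we assume that $m_i\ge ch^d$. This holds, for instance, for $q=1$ and for Gauss--Lobatto nodes on parallelepipeds. We set
\[
A=M^{-1}K,\qquad (v,w)_M=v^TMw,\qquad B[v]=v^*Bv\ \text{ for a symmetric matrix }B.
\]
The eigenvalues of $(K,M)$ and $(K,\ol M)$ are $\lambda_i=\omega_i^2$ and $\ol\lambda_i=\ol\omega_i^2$, $i=1,\dots,n$, both in ascending order. The vectors $u_i$ are $M$-orthonormal eigenvectors of $(K,M)$, and $S_k=\operatorname{span}\{u_1,\dots,u_k\}$.

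Positive constants $c$ (small) and $C$ (large) may depend on the continuous problem, on the mesh and element constants, and on the fixed integers $p,b,k$ below. They never depend on $h$, $\Delta t$ or $E$. We use the following standard facts \cite{Cia,BO,BaO}.
\begin{enumerate}[label=(F\arabic*)]
\item On each element $T$,
\[
\|v\|_{L^2(T)}^2\simeq h^d\sum_{x_i\in T}|v_i|^2,\qquad
\|\nabla v\|_{L^2(T)}^2\simeq h^{d-2}\sum_{x_i,x_j\in T}|v_i-v_j|^2 .
\]
Hence $\|v\|_M\simeq\|v\|$. The nodal blocks of $K$ satisfy $|K_{ij}|\le Ch^{d-2}$, and $\lambda_n\le\Lambda:=C_\Lambda h^{-2}$ with $C_\Lambda\ge1$.
\item The nodal interpolant satisfies $\|\eta-I_h\eta\|+h\|\nabla(\eta-I_h\eta)\|\le Ch^2\|\eta\|_{H^2}$. For $v,w\in V_h$,
\[
|(v,w)_M-(v,w)|=\Big|\sum_i v_i\cdot\!\int_\Omega\varphi_i\,(w_i-w)\Big|\le Ch\sum_T\|v\|_{L^2(T)}\|\nabla w\|_{L^2(T)} .
\]
\item As $h\to0$, $\lambda_i\to\lambda_i^\infty$. If $\lambda_k^\infty<\lambda_{k+1}^\infty$, there are linear maps $S_k^\infty\to S_k$, $\phi\mapsto\phi_h$, such that $A^j\phi_h\to\cL^j\phi$ in $L^2$ for every $j\ge0$. These maps are given by the discrete spectral projectors.
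\end{enumerate}

\begin{definition}[Stable and local scalings]
Let $\tau=\Delta t/2$. A \emph{scaling} is a symmetric matrix $E\succeq0$. It is \emph{stable} if $\tau^2K\preceq\ol M=M+E$, that is, if $\Delta t$ does not exceed the scaled critical step. It is \emph{local of width $\ell$} if $E=\sum_eE_e$, where each $E_e\succeq0$ only involves the unknowns of a set of nodes of diameter at most $\ell$. Its \emph{error} on the first $k$ eigenvalues is
\[
\varepsilon_k(E)=\max_{i\le k}\frac{\lambda_i}{\ol\lambda_i}-1\ \ge0 .
\]
\end{definition}

Every technique that adds positive semidefinite element matrices is local of width $h$, whatever its parameters. A penalty on jumps across faces is local of width $2h$. Global deflation with cutoff $\tau^{-2}$ is stable and has $\varepsilon_k=0$ as soon as $\tau^2\lambda_k\le1$. Stability alone therefore imposes no error.

\subsection{Polynomial scaling}
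The upper bound is provided by the polynomial scalings of Tkachuk and Bischoff \cite{TB}. We only need to determine when they leave the low modes in their positions.

\begin{lemma}\label{lem:poly}
For an integer $p\ge1$, the scaling $E^{(p)}=\tau^{2p}MA^p$ is stable and local of width $ph$. If $h\le c$ and $\tau\le ch^{(p-1)/p}$, then $\varepsilon_k(E^{(p)})\le(\tau^2\lambda_k)^p$.
\end{lemma}
\begin{proof}
We have $(MA^{2j})[v]=\sum_im_i|(A^jv)_i|^2$, while $(MA^{2j+1})[v]=K[A^jv]$ is a sum of element energies. This proves locality. The reciprocals of the scaled eigenvalues are, in some order, the numbers $\Phi(\lambda_j)$, where
\[
\Phi(\lambda)=\lambda^{-1}+\tau^{2p}\lambda^{p-1}.
\]
Stability follows from $1+t^p\ge t$ for $t\ge0$. Since $\lambda_k$ is bounded and $\lambda_n\to\infty$ with $\lambda_n\le\Lambda$, the assumptions give $\Phi(\lambda_n)\le1/\lambda_k\le\Phi(\lambda_i)$ for $i\le k$. By convexity, $\Phi(\lambda_j)\le\Phi(\lambda_i)$ for all $j\ge i$. Thus $1/\ol\lambda_i\le\Phi(\lambda_i)$, which is the claim.
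\end{proof}

\subsection{Local mass scaling}
The idea of the lower bound is as follows. A stable scaling must be large on oscillations of wavelength about $\tau$, and an accurate one must be small on the lowest modes. On a single patch, however, such an oscillation is almost a combination of the lowest modes, so a patch matrix can hardly tell them apart.

On a uniform grid, the last assertion is Taylor's theorem. On a general mesh, discrete modes are not smooth at the scale of the elements and polynomials are of no use. We shall instead expand in the discrete modes themselves.

\subsubsection{Discrete Taylor expansions}
The argument is an iteration over scales of Campanato type. It is modeled on the large-scale regularity theory of homogenization \cite{AL,FO,AKM}, where polynomials are likewise replaced by solutions of the rough problem. The first lemma is in the spirit of the interior estimates of Nitsche and Schatz \cite{NS}.

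Fix $p\ge1$ and put $J=p+2$. Let $B_r$ be the ball of radius $r$ about the origin and let $H=L^2(B_1)^{sJ}$. For $w\in V_h$ and a ball $B(z,r)\subset\Omega$, define
\[
W^r_j(y)=r^{2j}(A^jw)(z+ry),\qquad W^r=(W^r_0,\dots,W^r_{J-1})\in H,\qquad \zeta_r=r^{2J-d/2}\|A^Jw\|.
\]
Then $\|W_J^r\|_{L^2(B_1)}\le\zeta_r$. For a smooth function $\phi$, we write $\cJ\phi=(\phi,\cL\phi,\dots,\cL^{J-1}\phi)$.

\begin{lemma}\label{lem:approx}
If $h/r\le1/20$, there is a smooth function $\phi$ on $B_{1/2}$ with $\cL^J\phi=0$ and
\[
\|W^r-\cJ\phi\|_{L^2(B_{1/2})}\le C\delta,\qquad\text{where}\quad \delta=\frac hr\|W^r\|+\zeta_r .
\]
\end{lemma}
\begin{proof}
Change variables to $y=(x-z)/r$. This replaces $h$ by $h/r$ and $A$ by $r^2A$, and preserves the constants in (F1) and (F2). Dropping the index $r$, we then have $W_{j+1}=AW_j$.

Let $\chi$ be a Lipschitz cutoff, equal to one on $B_{4/5}$ and supported in $B_{9/10}$. For $v\in V_h$, with products taken node by node,
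\[
K[\chi v]=(\chi^2v,Av)_M-\frac12\sum_{i,l}(\chi_i-\chi_l)^2\,v_i^TK_{il}v_l .
\]
By (F1), the right-hand side is at most $C(\|v\|^2_{L^2(B_1)}+\|Av\|^2_{L^2(B_1)})$. Korn's inequality in $H_0^1(B_1)$ therefore gives
\begin{equation}\label{eq:cacc}
\|\nabla W_j\|_{L^2(B_{3/4})}\le C(\|W\|+\zeta),\qquad 0\le j<J .
\end{equation}
For $\eta\in H^2$ supported in $B_{2/3}$, let $R_j(\eta)=a(W_j,\eta)-(W_{j+1},\eta)$. Since $a(W_j,I_h\eta)=(W_{j+1},I_h\eta)_M$,
\[
R_j(\eta)=a(W_j,\eta-I_h\eta)+\big[(W_{j+1},I_h\eta)_M-(W_{j+1},I_h\eta)\big]+(W_{j+1},I_h\eta-\eta).
\]
Hence $|R_j(\eta)|\le C\delta\|\eta\|_{H^2}$ by (F2) and \eqref{eq:cacc}.

Let $\chi_0$ be a smooth cutoff, equal to one on $B_{1/2}$ and supported in $B_{2/3}$. The operator $\cL$ is an isomorphism from $H^2\cap H_0^1(B_1)$ onto $L^2(B_1)$. Starting from $e_J=W_J$, we may thus define $e_{J-1},\dots,e_0\in L^2(B_1)$ by
\[
(e_j,\cL\eta)=R_j(\chi_0\eta)+(e_{j+1},\eta)\qquad\text{for all }\eta\in H^2\cap H_0^1(B_1),
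\]
and each of them has norm at most $C\delta$. For $\eta\in C_c^\infty(B_{1/2})$, we obtain $(W_j-e_j,\cL\eta)=(W_{j+1}-e_{j+1},\eta)$. Consequently $\phi=W_0-e_0$ satisfies $\cL^j\phi=W_j-e_j$ in $B_{1/2}$ for $j\le J$. In particular $\cL^J\phi=0$, and $\phi$ is smooth by ellipticity.
\end{proof}

Let $\cH_i\subset H$ be the image under $\cJ$ of the $\mathbb R^s$-valued homogeneous polynomials of degree $i$. Let $I-Q$ be the orthogonal projector onto $\cH_0\oplus\dots\oplus\cH_{p+1}$, and write $(I-Q)W=\sum_i\Pi_iW$ with $\Pi_iW\in\cH_i$. Given weights $\Gamma_1,\Gamma_2\ge1$, we define two seminorms on $V_h$:
\[
X_r(w)=\sum_{i=0}^p\|\Pi_iW^r\|,\qquad Y_r(w)=\|\Pi_{p+1}W^r\|+\Gamma_1\|QW^r\|+\Gamma_2\zeta_r .
\]
They measure the part of $w$ of degree at most $p$ near $z$ and the remainder, respectively. Note that $\|W^r\|\le X_r+Y_r$.

\begin{lemma}\label{lem:step}
There are constants $\vartheta\in(0,1/4]$ and $\Gamma_1,\Gamma_2,C_1\ge1$ such that, whenever $h/r\le1/20$,
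\begin{equation}\label{eq:step}
X_{\vartheta r}\ge\vartheta^pX_r-C_1Y_r,\qquad
Y_{\vartheta r}\le\vartheta^{p+1}Y_r+C_1\frac hr(X_r+Y_r).
\end{equation}
\end{lemma}
\begin{proof}
For $\vartheta\le1/4$, let $DW=(\vartheta^{2j}W_j(\vartheta\,\cdot))_{j<J}$. Then $W^{\vartheta r}=DW^r$ and $D\cJ\phi=\cJ(\phi(\vartheta\,\cdot))$. Moreover, $\|DW\|\le\vartheta^{-d/2}\|W\|_{L^2(B_\vartheta)}$, and $D$ acts on $\cH_i$ as multiplication by $\vartheta^i$. Therefore $\Pi_iDW=\vartheta^i\Pi_iW+\Pi_iDQW$, and
\begin{equation}\label{eq:Pi}
\sum_{i=0}^{p+1}\|\Pi_iW^{\vartheta r}-\vartheta^i\Pi_iW^r\|\le C_\vartheta\|QW^r\|,
\end{equation}
where $C_\vartheta\ge1$ may depend on $\vartheta$.

Take $\phi$ from Lemma~\ref{lem:approx}, and let $\pi$ be the polynomial with $\cJ\pi=(I-Q)W^r$. Its degree is less than $2J$. Hence $\psi=\phi-\pi$ satisfies $\cL^J\psi=0$, and $\|\psi\|_{L^2(B_{1/2})}\le\|QW^r\|+C\delta$. By interior elliptic regularity, the same quantity bounds each derivative of $\psi$ on $B_{1/4}$, up to a constant. If $\pi'$ is the Taylor polynomial of degree $p+1$ of $\psi$ at the origin, it follows that
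\[
\|D\cJ(\psi-\pi')\|\le C_0\vartheta^{p+2}(\|QW^r\|+C\delta),
\]
with $C_0$ independent of $\vartheta$. Now
\[
W^{\vartheta r}=D(W^r-\cJ\phi)+D\cJ(\psi-\pi')+D\cJ(\pi+\pi'),
\]
and $Q$ annihilates the last term. After enlarging $C_\vartheta$,
\begin{equation}\label{eq:Q}
\|QW^{\vartheta r}\|\le C_0\vartheta^{p+2}\|QW^r\|+C_\vartheta\Big(\frac hr\|W^r\|+\zeta_r\Big).
\end{equation}
Finally, $\zeta_{\vartheta r}\le\vartheta^{p+2}\zeta_r$ because $2J-d/2\ge p+2$. We choose
\[
\vartheta=\min\Big\{\frac14,\frac1{2C_0}\Big\},\qquad
\Gamma_1=2C_\vartheta\vartheta^{-p-1},\qquad C_1=\Gamma_1C_\vartheta,\qquad \Gamma_2=2C_1\vartheta^{-p-1}.
\]
Then \eqref{eq:step} follows by combining \eqref{eq:Pi} and \eqref{eq:Q}.
\end{proof}

\begin{lemma}[Expansion in the lowest modes]\label{lem:taylor}
There are an integer $k_0$ and a ball $\mathcal B\subset\Omega$, depending only on $p$ and on the continuous problem, with the following property. Let $b\ge1$, $z\in\mathcal B$ and $Ch\le\rho\le c$, and let $v\in V_h$ satisfy
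\begin{equation}\label{eq:smooth}
\|A^jv\|\le\rho^{d/2-2j},\qquad 0\le j\le J .
\end{equation}
Then there is $P\in S_{k_0}$ such that
\[
\|P\|\le C\rho^{-p}\qquad\text{and}\qquad |v_i-P_i|\le C(h/\rho)^{p+1}\quad\text{whenever }|x_i-z|\le bh .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: two alternatives.} Let $\alpha=\vartheta^p/(2C_1)\le1$. Suppose that $X_r>0$ and $t_r:=Y_r/X_r\le\alpha$. Then \eqref{eq:step} gives
\begin{equation}\label{eq:in}
X_{\vartheta r}\ge\vartheta^p\Big(1-\frac{t_r}{2\alpha}\Big)X_r\ge\frac{\vartheta^p}2X_r,\qquad
t_{\vartheta r}\le\frac{t_r}2+C_2\frac hr,
\end{equation}
with $C_2=4C_1\vartheta^{-p}$. Fix $L\ge\max\{20,\,b+1,\,4C_2/\alpha\}$. For $r\ge Lh$, each of the conditions $t\le\alpha/2$ and $t<\alpha$ then passes from the scale $r$ to the scale $\vartheta r$. If instead $\alpha X_r\le Y_r$, then \eqref{eq:step} gives
\begin{equation}\label{eq:out}
Y_{\vartheta r}\le\vartheta^{p+1}\Big(1+C\frac hr\Big)Y_r .
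\end{equation}

\emph{Step 2: a substitute for the polynomials.} Let $T_z\phi$ denote the Taylor polynomial of degree $p$ of $\phi(z+\cdot)$, and fix $z_0\in\Omega$. The eigenfunction expansion of any $\phi\in C_c^\infty(\Omega)$ converges in the graph norm of every power of $\cL$. By interior regularity, it converges in $C^p$ near $z_0$. The spaces $T_{z_0}S_k^\infty$ increase with $k$, so one of them contains all polynomials of degree at most $p$. Let $k_0$ be such an index, increased if necessary so that $\lambda^\infty_{k_0}<\lambda^\infty_{k_0+1}$.

Choose a subspace $U\subset S_{k_0}^\infty$ on which $T_{z_0}$ is a bijection onto these polynomials. By continuity, $\|T_z\phi\|_{L^2(B_1)}\ge c\|\phi\|$ for all $\phi\in U$ and all $z$ in a ball $\mathcal B$ about $z_0$ whose closure lies in $\Omega$.

Define $W^r,X_r,Y_r$ on $U$ by the same formulas as before, with $\cL$ in place of $A$. Taylor's theorem gives $W^r=\cJ\big((T_z\phi)(r\,\cdot)\big)+O(r^{p+1}\|\phi\|)$. For small $r$, this implies $X_r(\phi)\ge cr^p\|\phi\|$ and $Y_r(\phi)\le Cr^{p+1}\|\phi\|$. We can therefore fix $r_0$ such that $Y_{r_0}\le\frac\alpha4X_{r_0}$ on $U$, for all $z\in\mathcal B$. By (F3), for small $h$ the space $U_h=\{\phi_h:\phi\in U\}\subset S_{k_0}$ has the same dimension as $U$, and
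\begin{equation}\label{eq:start}
Y_{r_0}(P)\le\frac\alpha2X_{r_0}(P),\qquad X_{r_0}(P)\ge c\|P\|\qquad\text{for all }P\in U_h,\ z\in\mathcal B .
\end{equation}

\emph{Step 3: choice of $P$.} Let $r_j=\vartheta^jr_0$, and let $N$ be the last index with $r_N\ge Lh$. Then $r_N\simeq h$ and $\sum_{j\le N}h/r_j\le2/L$. Consider any nonzero $P\in U_h$. By Step 1 and \eqref{eq:start}, $t_{r_j}\le\alpha/2$ for all $j\le N$. Summing the second inequality in \eqref{eq:in} shows that $\sum_{j\le N}t_{r_j}\le C$. The product of the factors $1-t_{r_j}/(2\alpha)$ is thus bounded below, and
\begin{equation}\label{eq:growth}
X_{r_j}(P)\ge c\,r_j^p\|P\|,\qquad Y_{r_j}(P)\le\frac\alpha2X_{r_j}(P),\qquad 0\le j\le N .
\end{equation}
In particular, the linear map $P\mapsto\sum_{i\le p}\Pi_iW^{r_N}$ from $U_h$ to $\cH_0\oplus\dots\oplus\cH_p$ is injective. Both spaces have the same dimension, so it is bijective. Hence there is $P\in U_h$ such that $w=v-P$ satisfies $X_{r_N}(w)=0$. We claim that
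\begin{equation}\label{eq:outside}
\alpha X_{r_j}(w)\le Y_{r_j}(w),\qquad 0\le j\le N .
\end{equation}
Indeed, if this failed at some scale, Step 1 would give $X_{r_N}(w)>0$.

\emph{Step 4: the estimates.} Suppose that $Lh/\vartheta\le\rho\le r_0$, and let $r_l$ be the largest scale not exceeding $\rho$. Then $l\le N$ and $r_l\simeq\rho$. At this scale, \eqref{eq:smooth} gives $X(v)+Y(v)\le C$, while \eqref{eq:growth} and \eqref{eq:outside} give
\[
\alpha X(P)\le\alpha X(v)+Y(w)\le\alpha X(v)+Y(v)+\frac\alpha2X(P).
\]
Thus $X_{r_l}(P)\le C$. By \eqref{eq:growth}, it follows that $\|P\|\le C\rho^{-p}$ and $Y_{r_l}(w)\le C$. In view of \eqref{eq:outside}, we may apply \eqref{eq:out} to $w$ at every scale from $r_l$ down to $r_N$. We obtain
\[
\|W_0^{r_N}\|_{L^2(B_1)}\le Y_{r_N}(w)\le C(r_N/r_l)^{p+1}\le C(h/\rho)^{p+1}.
\]
Since $(b+1)h\le r_N\le Ch$, (F1) turns this into the stated bound on the nodal values.
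\end{proof}

\subsubsection{The order barrier}
It remains to construct an oscillation that satisfies \eqref{eq:smooth} and has small support. A polynomial filter achieves both.

\begin{lemma}\label{lem:packet}
If $\rho\ge Ch$ and $B(y,\rho)\subset\Omega$, there is $v\in V_h$ that vanishes outside $B(y,\rho)$ and satisfies \eqref{eq:smooth} and $M[v]\ge c\rho^d$.
\end{lemma}
\begin{proof}
For an integer $\nu\ge1$, the Fej\'er kernel
\[
F(\lambda)=\frac{\sin^2\nu t}{\nu^2\sin^2t}=\frac1{\nu^2}\sum_{j,l=1}^\nu\cos\big(2(j-l)t\big),\qquad\lambda=\Lambda\sin^2t,
\]
is a polynomial of degree $\nu-1$ in $\lambda$. On $[0,\Lambda]$, it satisfies
\[
0\le F\le1,\qquad \lambda F\le\Lambda/\nu^2,\qquad 1-F\le2\nu^2\lambda/\Lambda .
\]
Let $R\ge4$, and let $w$ interpolate $(1-|x-y|/(R\nu h))_+$ times a fixed unit vector. By (F1), $K[w]\le C(R\nu h)^{-2}M[w]$. For $v=F(A)^Jw$, we therefore have
\[
M[w-v]\le2J\nu^2\Lambda^{-1}K[w]\le CR^{-2}M[w].
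\]
Fix $R$ so that $CR^{-2}\le1/4$. Then $\|v\|_M\ge\frac12\|w\|_M$, and for $j\le J$,
\[
\|A^jv\|_M\le(\Lambda/\nu^2)^j\|w\|_M\le C(\nu h)^{-2j}\|v\|_M .
\]
Each multiplication by $A$ enlarges the nodal support by at most $h$. Hence $v$ vanishes outside $B(y,(R+J+1)\nu h)$. It suffices to take $\nu=\lfloor\rho/((R+J+1)h)\rfloor$ and to normalize $v$.
\end{proof}

\begin{theorem}[Order barrier]\label{th:barrier}
Let $p,b\ge1$ be integers and let $k_0=k_0(p)$ be as in Lemma~\ref{lem:taylor}. If
\[
Ch^{p/(p+1)}\le\tau\le c,
\]
then every stable scaling $E$ that is local of width $bh$ satisfies
\[
\varepsilon_k(E)\ge c\,\tau^{2p}\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}
\begin{proof}
We may assume that $k=k_0$ and $\varepsilon:=\varepsilon_k(E)\le1$. We first draw two consequences from the accuracy of $E$. Since $E\preceq\ol M\preceq K/\ol\lambda_1$ and $\ol\lambda_1\ge\lambda_1/2$,
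\begin{equation}\label{eq:Eglobal}
E\preceq Ch^{-2}M .
\end{equation}
Next, the numbers $1/\ol\lambda_i$ are the eigenvalues of $K^{-1/2}\ol MK^{-1/2}$ in descending order, and the vectors $K^{1/2}u_i/\omega_i$ are orthonormal. Ky Fan's maximum principle gives
\[
\sum_{i\le k}\frac{1+E[u_i]}{\lambda_i}\le\sum_{i\le k}\frac1{\ol\lambda_i}\le(1+\varepsilon)\sum_{i\le k}\frac1{\lambda_i}.
\]
Hence $\sum_{i\le k}E[u_i]\le C\varepsilon$.

Assign each local contribution to one of its nodes. This gives $E=\sum_jE_j$, where $E_j\succeq0$ only involves nodes within distance $bh$ of $x_j$. Put $\mu_j=\sum_{i\le k}E_j[u_i]$, so that $\sum_j\mu_j\le C\varepsilon$.

By the inequalities of Poincar\'e and Korn, $K[v]\ge c_0\rho^{-2}M[v]$ for every $v\in V_h$ that vanishes outside a ball of radius $\rho$ in $\Omega$. We take $\rho=\tau\sqrt{c_0/2}$. The assumptions on $\tau$ ensure that $Ch\le\rho\le c$, and in particular that $bh\le\rho$. The ball $\mathcal B$ contains at least $c\rho^{-d}$ disjoint balls of radius $2\rho$. One of them, say $B(y,2\rho)$, satisfies
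\begin{equation}\label{eq:pigeon}
\sum_{x_j\in B(y,2\rho)}\mu_j\le C\varepsilon\rho^d .
\end{equation}
Let $v$ be given by Lemma~\ref{lem:packet} for $B(y,\rho)$. Stability yields
\begin{equation}\label{eq:Elarge}
E[v]\ge\tau^2K[v]-M[v]\ge M[v]\ge c\rho^d .
\end{equation}

Only the nodes $x_j\in B(y,2\rho)$ contribute to $E[v]$, and there are at most $C(\rho/h)^d$ of them. For each one, let $P$ be given by Lemma~\ref{lem:taylor} with $z=x_j$. Expanding $P$ in $u_1,\dots,u_k$ and using the Cauchy--Schwarz inequality, we get
\[
E_j[P]\le\|P\|_M^2\,\mu_j\le C\rho^{-2p}\mu_j .
\]
Since $E_j\preceq E$ only involves nodes within distance $bh$ of $x_j$, \eqref{eq:Eglobal} gives
\[
E_j[v-P]\le Ch^{d-2}(h/\rho)^{2p+2}.
\]
We now sum $E_j[v]\le2E_j[P]+2E_j[v-P]$ over $j$, and use \eqref{eq:pigeon} and \eqref{eq:Elarge}. After division by $\rho^d$,
\[
1\le C\frac{\varepsilon}{\tau^{2p}}+C\frac{h^{2p}}{\tau^{2p+2}} .
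\]
The last term is at most $1/2$ when $\tau$ exceeds a large multiple of $h^{p/(p+1)}$.
\end{proof}

Let $\varepsilon_k^*$ be the infimum of $\varepsilon_k(E)$ over all stable scalings that are local of width $bh$.

\begin{corollary}[Optimal order]\label{cor:stairs}
Let $1\le p\le b$ and $k\ge k_0(p)$. For small $h$,
\[
c\,\tau^{2p}\le\varepsilon_k^*\le C\tau^{2p}\qquad\text{whenever}\qquad Ch^{p/(p+1)}\le\tau\le ch^{(p-1)/p}.
\]
In particular, suppose that $\Delta t=h^\theta$, where $0<\theta<1$ and $1/(1-\theta)$ is not an integer. Then the optimal error is of order $\Delta t^{2p}$ with $p=\lfloor1/(1-\theta)\rfloor$, provided that $b\ge p$ and $k\ge k_0(p)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:barrier} with Lemma~\ref{lem:poly}.
\end{proof}

\begin{corollary}[Largest step at the Galerkin rate]\label{cor:rate}
Let $b\ge q+1$ and $k\ge k_0(q)$. For small $h$,
\[
\varepsilon_k^*\le Ch^{2q}\quad\text{if }\tau\le ch^{q/(q+1)},\qquad\qquad
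\varepsilon_k^*\ge ch^{2q^2/(q+1)}\gg h^{2q}\quad\text{if }\tau\ge Ch^{q/(q+1)} .
\]
\end{corollary}
\begin{proof}
The first bound is Lemma~\ref{lem:poly} with $p=q+1$. A stable scaling remains stable when the step is reduced. The second bound therefore follows from Theorem~\ref{th:barrier} with $p=q$, applied at $\tau=Ch^{q/(q+1)}$.
\end{proof}

\begin{remark}
The transitions are abrupt. For $b\ge2$ and large $k$, the optimal error is of order $h^2$ when $\tau$ is a small multiple of $\sqrt h$, and of order $h$ when it is a large multiple. Taking wider patches changes the constants in these thresholds, but not their exponents. In particular, exact elementwise deflation is subject to the same barrier as the ad hoc methods, although its global version commits no error at all on the low modes.
\end{remark}

\subsection{Momentum conserving scaling}
The central difference method overestimates frequencies by $O(\Delta t^2)$, whereas mass scaling lowers them. One might hope that the two errors cancel. To decide this, we need the constant in the barrier for $p=1$. We find it for the scalar problem by a different and shorter argument, which does not require any splitting of $E$ into semidefinite parts.

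\begin{definition}[Momentum conserving scaling]
Let $s=1$ and $\ell\ge h$. A scaling $E$ is \emph{momentum conserving with range $\ell$} if it is the restriction to the free nodes of a symmetric matrix $\widetilde E$, indexed by all nodes, such that $\widetilde E\mathbf 1=0$ and $\widetilde E_{ij}=0$ whenever $|x_i-x_j|>\ell$.
\end{definition}

The stiffness matrix has such an extension $\widetilde K$. For $u\in V_h$, we set
\[
\sigma(u)=\max_{|x_i-x_j|\le\ell}|u_i-u_j|,\qquad \widehat K(u)=\sum_{i<j}|\widetilde K_{ij}|(u_i-u_j)^2,
\]
and we define the computable constant
\[
\gamma_k=\max_{0\ne u\in S_k}\frac{2\sigma(u)\big(|\Omega|\,\widehat K(u)\big)^{1/2}}{\ell\,K[u]} .
\]
We shall use Bernstein's inequality \cite[Chapter 11]{Boas}: an entire function $g$ of exponential type at most $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$. The test vectors below are akin to the twisted states of Lieb, Schultz and Mattis \cite{LSM}, with an eigenvector as the phase.

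\begin{theorem}[Sharp second order barrier]\label{th:sharp}
Every stable scaling that is momentum conserving with range $\ell$ satisfies
\begin{equation}\label{eq:sharp}
\frac1{\ol\lambda_k}\ge\frac1{\lambda_k}+\frac{\Delta t^2}4-\gamma_k\frac{\ell}{\ol\omega_1},\qquad k=1,\dots,n .
\end{equation}
Suppose in addition that $d\in\{2,3\}$, that $\Omega$ is convex and fully clamped, and that the elements are linear simplices. Then, for each fixed $k$, $\gamma_k$ is bounded independently of $h$ and $\ell$.
\end{theorem}
\begin{proof}
Fix a nonzero $u\in S_k$. For $\xi\in\mathbb R$, let $v(\xi)$ have the nodal values $e^{\mathrm i\xi u_j}-1$, which vanish at the clamped nodes. Put $G=E-\tau^2K$. Since $\widetilde G=\widetilde E-\tau^2\widetilde K$ has zero row sums,
\[
g(\xi):=\frac{G[v(\xi)]}{\xi^2}=-\sum_{i<j}\widetilde G_{ij}\,\frac{4\sin^2\big(\xi(u_i-u_j)/2\big)}{\xi^2}.
\]
Thus $g$ extends to an even entire function of exponential type at most $\sigma(u)$, with $g(0)=G[u]$. The same formula for $K$ shows that $0\le K[v(\xi)]\le\xi^2\widehat K(u)$. Moreover,
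\[
-\tau^2K\preceq G\preceq(1/\ol\lambda_1-\tau^2)K,
\]
and $1/\ol\lambda_1\ge\tau^2$ by stability. On the real line, $g$ therefore takes its values in an interval of length $\widehat K(u)/\ol\lambda_1$. Subtracting the midpoint of this interval and applying Bernstein's inequality twice, we get
\[
|g''|\le\frac{\sigma(u)^2\widehat K(u)}{2\ol\lambda_1}.
\]
Stability also means that $G\succeq-M$, so that $g(\xi)\ge-4|\Omega|/\xi^2$. Since $g'(0)=0$,
\[
G[u]=g(0)\ge-\frac{4|\Omega|}{\xi^2}-\frac{\sigma(u)^2\widehat K(u)}{4\ol\lambda_1}\,\xi^2\qquad\text{for all }\xi\ne0 .
\]
Optimizing over $\xi$ yields $E[u]\ge(\tau^2-\gamma_k\ell/\ol\omega_1)K[u]$. Also $M[u]\ge K[u]/\lambda_k$ on $S_k$. Then \eqref{eq:sharp} follows from the min-max principle, according to which $1/\ol\lambda_k\ge\min_{0\ne u\in S_k}\ol M[u]/K[u]$.

Under the additional assumptions, $\sigma(u)\le\ell\|\nabla u\|_{L^\infty}$, and $\widehat K(u)\le CK[u]$ by (F1). It thus suffices to show that $\|\nabla u\|_{L^\infty}\le C\|\nabla u\|$ on $S_k$. On each element $T$, let $f$ be the affine function with $\int_Tf\varphi_i=(Au)_i\int_T\varphi_i$ for all its vertices. Then $a(u,w)=(f,w)$ for all $w\in V_h$, and $\|f\|_{L^6}\le C\|Au\|_{L^6}$. Hence $u$ is the Ritz projection of the solution $\phi\in H_0^1(\Omega)$ of $-\Delta\phi=f$.

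On convex polytopes with quasi-uniform meshes, the Ritz projection is stable in $W^{1,\infty}$ \cite{RS,GLRS}. On convex domains, the gradient of Green's function is bounded by $C|x-y|^{1-d}$ \cite{Fro}. Together with Sobolev's inequality, these two facts give
\[
\|\nabla u\|_{L^\infty}\le C\|\nabla\phi\|_{L^\infty}\le C\|f\|_{L^6}\le C\|\nabla(Au)\|\le C\lambda_k\|\nabla u\|.\qedhere
\]
\end{proof}

The stable scaling $E=\tau^2K$ gives $1/\ol\lambda_k=1/\lambda_k+\Delta t^2/4$, so the constant $1/4$ in \eqref{eq:sharp} cannot be improved. Suppose that $\gamma_k$ is bounded and that $\ol\omega_1\ge\omega_1/2$. Then even halving this error, for a single low mode, requires a range $\ell\ge c\Delta t^2$. This amounts to a number of element layers of order at least $\Delta t^2/h$.

For the fully discrete scheme, recall that the central difference method propagates the $k$th scaled mode with the frequency $\omega_k^{\rm cd}$. The trapezoidal rule, applied to the unscaled problem with the same step, propagates the $k$th mode with the frequency $\omega_k^{\rm tr}$. They are the solutions in $(0,\pi/(2\tau)]$ of
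\[
\sin(\tau\omega_k^{\rm cd})=\tau\ol\omega_k,\qquad \tan(\tau\omega_k^{\rm tr})=\tau\omega_k .
\]

\begin{corollary}[Comparison with the trapezoidal rule]\label{cor:trap}
Make all the assumptions of Theorem~\ref{th:sharp}, fix $k$, and suppose that $\ell\le c$ and $\ol\omega_1\ge\omega_1/2$. Then
\[
\omega_k^{\rm cd}\le\omega_k^{\rm tr}+C\ell=\omega_k\Big(1-\frac{\omega_k^2\Delta t^2}{12}\Big)+O(\ell+\Delta t^4).
\]
\end{corollary}
\begin{proof}
Let $\Psi(t)=\tau^{-1}\operatorname{arccot}(\sqrt t/\tau)$. Then $\omega_k^{\rm cd}=\Psi(1/\ol\lambda_k-\tau^2)$ and $\omega_k^{\rm tr}=\Psi(1/\lambda_k)$. The function $\Psi$ is decreasing, with $|\Psi'(t)|\le t^{-3/2}/2$. By \eqref{eq:sharp}, $1/\ol\lambda_k-\tau^2\ge1/\lambda_k-C\ell\ge1/(2\lambda_k)$, and the inequality follows. The expansion is that of the arctangent.
\end{proof}

\begin{remark}
For $\ell=bh$ and $C\sqrt h\le\Delta t\le c$, the errors in space and time thus cannot cancel. Below the threshold they can. The scaling $E=\frac{\tau^2}3K+\tau^4KM^{-1}K$ is stable and momentum conserving with range $2h$. For small $h$ and $\tau\le c\sqrt h$, the argument of Lemma~\ref{lem:poly} gives $1/\ol\lambda_k=1/\lambda_k+\tau^2/3+\tau^4\lambda_k$. Since $\tau^2/\sin^2(\tau\omega)=\omega^{-2}+\tau^2/3+O(\tau^4)$, we obtain $\omega_k^{\rm cd}=\omega_k+O(\Delta t^4)$.
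\end{remark}

\begin{remark}
Conservation of momentum cannot be omitted from Theorem~\ref{th:sharp}. If $\tau^2\lambda_1\le1$, the sparse scaling $E=\tau^2(K-\lambda_1M)$ is stable and leaves $\lambda_1$ unchanged.
\end{remark}

\section{An exactly solvable example}\label{se:example}
The first threshold can be seen on the bar $\Omega=(0,1)$, clamped at both ends and discretized with uniform linear elements. Here $\lambda_j=4h^{-2}\sin^2(j\pi h/2)$. We take the formally fourth order scaling $E^{(2)}$ with $\tau^2=\eta h$, where $\eta>0$ is fixed. The reciprocals of the scaled eigenvalues are
\[
\Phi(\lambda_j)=\frac1{\lambda_j}+\eta^2h^2\lambda_j .
\]
For fixed $j$ and $h\to0$, we have $\Phi(\lambda_j)\to(j\pi)^{-2}$ at the bottom of the spectrum and $\Phi(\lambda_{n-j})\to4\eta^2$ at the top. By convexity of $\Phi$,
\[
\lim_{h\to0}\ol\omega_k=\min\Big\{k\pi,\frac1{2\eta}\Big\}.
\]
If $\eta<1/(2k\pi)$, the first $k$ eigenvalues have an error $O(h^2)$. If $\eta>1/(2k\pi)$, the most oscillatory modes of the mesh fall below $\omega_k$, and $\ol\omega_k$ converges to a wrong value. This is the interchange of modes discussed in \cite{GP,VSB}. Theorem~\ref{th:barrier} shows that it is not a defect of this particular polynomial. For large $\eta$, a local scaling of fixed width can avoid it only by committing an error of order at least $\Delta t^2$.

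\section{Conclusion}\label{se:conclusion}
For homogeneous problems on quasi-uniform meshes, we have determined the best order that a local positive semidefinite scaling of the lumped mass can achieve. It drops by two each time the step crosses one of the thresholds $h^{p/(p+1)}$, and it equals two beyond $\sqrt h$. In that last regime, stiffness proportional scaling is optimal in order. Under the assumptions of Theorem~\ref{th:sharp}, it is also optimal in the constant, and the resulting scheme has the frequencies of the implicit trapezoidal rule.

These results do not limit the use of mass scaling for removing the influence of thin elements, small cut elements or outliers. There the step is only brought back to the order of the surrounding mesh size, where the barrier does not apply. Several questions remain. We have not estimated $k_0$ or the constants in the thresholds, and we have no sharp error constant for elasticity or for $p\ge2$. We also do not know whether Theorem~\ref{th:barrier} extends to all sparse positive semidefinite matrices $E$, or to methods that modify the stiffness matrix as well.

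\end{document}
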